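**ON THE ORDER OF OPTIMALITY CONDITIONS WHICH CHARACTERIZE PROPER EFFICIENCY IN QUADRATIC VECTOR OPTIMIZATION PROBLEMS**

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a vector optimization problem with $p$ quadratic objectives on a polyhedron in $\mathbb R^n$. We study up to which order Geoffrion's trade-off bound must be tested along feasible arcs to decide whether a locally efficient solution is locally properly efficient. For every $n\ge4$, the order needed in the worst case is two for $p=2$ and six for $p=3$. For each fixed $p\ge4$ it grows like $n^{p-2}$. If the point is only known to be feasible, the same orders occur with one objective fewer.

2020 Mathematics Subject Classification: Primary 90C29; Secondary 90C46, 90C20, 14P10.

Key words and phrases: quadratic vector optimization, properly efficient solutions, higher order optimality conditions, curve selection.

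## 1. Introduction and preliminaries

At an efficient solution of a vector optimization problem, a gain in one objective is paid for by a loss in another. Geoffrion [1] called the solution properly efficient if the ratio of gain to loss is bounded. Since this concerns all feasible points, one would like to verify it from derivatives.

Lee and Kim [2] proved a necessary condition for proper efficiency by examining the objectives along parabolas, and showed that a merely efficient solution may violate it. Further second order necessary conditions were given in [3, 4]. For one quadratic objective on a polyhedron, Majthay [5] and Contesse [6] proved that the second order necessary conditions are also sufficient for a local minimum. Their theorem extends to piecewise linear-quadratic functions [7], but this class does not in general contain the maximum of two quadratic functions. Local minimizers have also been characterized for one quadratic constraint, under Slater and definiteness assumptions and without linear inequalities [8], and for unconstrained cubic polynomials [9].

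The selection of arcs in semialgebraic sets has been studied quantitatively. The bounds of Basu and Roy [10] apply to every connected component, but are exponential in $n$. For a fixed number of quadratic equations, Barvinok [11] and Grigoriev and Pasechnik [12] obtained bounds polynomial in $n$ for feasibility testing and sampling.

The purpose of this paper is to find the order at which the condition of [2], taken with a uniform trade-off bound, becomes sufficient for quadratic problems. For $n\ge4$ the answer is as follows, where the constants in $\Theta$ depend on $p$.

| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| at locally efficient points | – | $2$ | $6$ | $\Theta(n^{p-2})$ |
| at feasible points | $2$ | $6$ | $\Theta(n^2)$ | $\Theta(n^{p-1})$ |

The entry for $p=1$ is the theorem of Majthay and Contesse. To our knowledge the other entries are new. The main step is a dimension-free curve selection theorem for the connected components of a set defined by two quadratic inequalities on a polyhedron.

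Let $S\subset\mathbb R^n$ be a convex polyhedron, and let $f_1,\dots,f_p$ be quadratic functions, that is, polynomials of degree at most two, not necessarily convex. We consider the problem

$$\text{(QVP)}\qquad \text{Minimize } f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in S .$$

For $M>0$ put
$$\Gamma_M:=\{w\in\mathbb R^p\mid -\min_i w_i\le M\max_i w_i\}.$$
This is a closed cone, and $\Gamma_M\cap(-\mathbb R^p_+)=\{0\}$.

DEFINITION 1.1. (1) $\bar x\in S$ is *efficient* if $f(x)-f(\bar x)\notin-\mathbb R^p_+\setminus\{0\}$ for all $x\in S$.

(2) $\bar x\in S$ is *properly efficient* if there is $M>0$ such that $f(x)-f(\bar x)\in\Gamma_M$ for all $x\in S$.

(3) We add the word *locally* if this is required only for $x\in S$ near $\bar x$.

Part (2) is a restatement of Geoffrion's definition.

DEFINITION 1.2. (1) An *arc at $\bar x$ in a set $U$* is a map $\gamma$, real analytic near $t=0$, with $\gamma(0)=\bar x$ and $\gamma(t)\in U$ for small $t>0$. If
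$$\varphi(\gamma(t))-\varphi(\bar x)=t^kw+O(t^{k+1}),\qquad w\ne0,$$
then the map $\varphi$ has *order* $k$ and *leading coefficient* $w$ along $\gamma$.

(2) *Condition $(G_k)$* holds at $\bar x\in S$ if there is $M>0$ such that the leading coefficient of $f$ lies in $\Gamma_M$ for every arc at $\bar x$ in $S$ along which $f$ has order at most $k$.

(3) $\kappa(n,p)$ is the least $k$ such that, in every problem (QVP), every feasible point satisfying $(G_k)$ is locally properly efficient. For $p\ge2$, $\kappa_e(n,p)$ is defined likewise with locally efficient points in place of feasible points.

Since $\Gamma_M$ is a closed cone, each $(G_k)$ is necessary for local proper efficiency.

REMARK 1.1. Let $K(S,\bar x)$ be the contingent cone and $K^2(S,\bar x,v)$ the second order contingent set. For a polyhedron, $y\in K^2(S,\bar x,v)$ means that $\bar x+tv+\frac12t^2y\in S$ for small $t>0$. Hence $(G_2)$ says that one cone $\Gamma_M$ contains $\nabla f(\bar x)K(S,\bar x)$ and all the vectors
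$$\nabla f(\bar x)y+\nabla^2f(\bar x)(v,v),\qquad v\in K(S,\bar x),\ \ \nabla f(\bar x)v=0,\ \ y\in K^2(S,\bar x,v).$$
Theorem 2.1 and Remark 2.1 of [2] state that these vectors avoid $-\mathbb R^p_+\setminus\{0\}$. Example 3.1 shows why we ask for a common $M$.

REMARK 1.2. Suppose that, for some $C,C'>0$ and all $x\in S$ near $\bar x$,
$$\|f(x)-f(\bar x)\|\le C\max_i\,(f_i(x)-f_i(\bar x))+C'\|x-\bar x\|^{k+1}.$$
Then every leading coefficient of order at most $k$ satisfies $\|w\|\le C\max_iw_i$, so $(G_k)$ holds.

We use the following facts on semialgebraic sets (see [15, 16]). Such a set has finitely many connected components, and they are semialgebraic. Thus its relatively open and closed subsets are the unions of components. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ is, for small $t$, monotone and given by a convergent Puiseux series with finitely many negative powers.

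DEFINITION 1.3. $\nu(n,m)$ is the least $k$ with the following property. Let $P\subset\mathbb R^n$ be a polyhedral convex cone, $B$ an open ball about $0$, and $F_1,\dots,F_m$ quadratic functions vanishing at $0$. Let $U$ be a union of connected components of
$$D:=\{x\in P\cap B\mid F_i(x)<0,\ i=1,\dots,m\}$$
with $0\in\operatorname{cl}U$. Then there is an arc at $0$ in $U$ along which every $F_i$ has order at most $k$.

The next proposition explains why efficiency saves one objective.

PROPOSITION 1.1. *We have $\kappa(n,p)\le\nu(n,p)$, and $\kappa_e(n,p)\le\nu(n,p-1)$ for $p\ge2$.*

*Proof.* Assume $\bar x=0$ and $f(0)=0$. On a small ball $B$, the set $S$ coincides with a polyhedral cone $P$. Suppose that $(G_k)$ holds with the constant $M$, but that $0$ is not locally properly efficient. Then there are feasible points $x\to0$ with $f(x)\notin\Gamma_{2M}$. After renumbering, $f_p(x)=\min_if_i(x)$ along a subsequence. Therefore $0$ is in the closure of
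$$U:=\{x\in P\cap B\mid f_p(x)<0,\ \ f_p(x)+2Mf_j(x)<0,\ j<p\}.$$

We claim that $U$ contains no arc at $0$ along which $f$ has order at most $k$. Indeed, its leading coefficient would satisfy
$$2M\max_iw_i\le-w_p\le-\min_iw_i\le M\max_iw_i .$$
Then $w\in\Gamma_M\cap(-\mathbb R^p_+)=\{0\}$, which is impossible. The order of $f$ is at most that of any linear combination of the $f_i$. Hence $k<\nu(n,p)$.

Now let $0$ be efficient on $P\cap B$. Let $D$ be the subset of $P\cap B$ defined by the $p-1$ inequalities $f_p+2Mf_j<0$, $j<p$. At a zero of $f_p$ in $D$ we would have $f_j<0$ for all $j<p$, contrary to efficiency. So $U=D\cap\{f_p<0\}$ is open and closed in $D$. Hence $k<\nu(n,p-1)$. □

## 2. Sixth order optimality conditions

We first select arcs for two quadratic inequalities.

THEOREM 2.1. *For every $n$, we have $\nu(n,2)\le6$.*

*Proof.* Let $P,B,F_1,F_2,U$ be as in Definition 1.3. Write $P$ as the image of an orthant under a linear map $T$. For $\xi=(y,s_1,s_2)\in\mathbb R^N_+$ put
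$$g(\xi):=F_1(Ty)+s_1,\qquad h(\xi):=g(\xi)-F_2(Ty)-s_2 .$$
For a small open ball $B'$ about $0$, let
$$D':=\{\xi\in\mathbb R^N_+\cap B'\mid h(\xi)=0,\ g(\xi)<0\},\qquad U':=\{\xi\in D'\mid Ty\in U\}.$$
On $D'$ we have $F_i(Ty)\le g(\xi)<0$. Thus $U'$ is open and closed in $D'$, and it suffices to find an arc at $0$ in $U'$ along which $g$ has order at most six.

By Carathéodory's theorem, every $x\in P$ equals $Ty$ with $y\ge0$ and $\|y\|=O(\|x\|)$. Taking $s_i=\max\{F_1(x),F_2(x)\}-F_i(x)$, we see that $0\in\operatorname{cl}U'$.

Write $h=\ell-q$, where $\ell$ is linear and $q$ is a quadratic form with bilinear form $q(\cdot,\cdot)$. Because of $s_1$ and $s_2$, the function $\ell$ takes both signs on $\mathbb R^N_+$. Put $\mathbf 1=(1,\dots,1)$.

*Step 1. Minimizers on slices.* Choose a sequence $r\to0^+$ for which the slices $\{\xi\in U'\mid\langle\mathbf 1,\xi\rangle=r\}$ are nonempty. Their intersections with $\{g\le c\}$, $c<0$, are compact, so $g$ has a minimizer $\xi$ on each slice. It is a local minimizer of $g$ subject to $h=0$, $\langle\mathbf 1,\xi\rangle=r$ and $\xi\ge0$.

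We omit the index of the sequence and pass to subsequences freely. We may assume that all $\xi$ have the same support and that $\xi/r\to v$. Since $\ell(\xi)=q(\xi)=O(r^2)$, we have $\ell(v)=0$.

The Fritz John conditions give $\lambda_0\ge0$, $\lambda$ and $\sigma$ with $\lambda_0+|\lambda|=1$ and
$$\lambda_0\nabla g(\xi)+\lambda\nabla h(\xi)\ge\sigma\mathbf 1,$$
with equality on the support of $\xi$. Multiplying by $\xi$ gives $\sigma r=\lambda_0g(\xi)+O(r^2)$. If $\lambda_0\to0$, then $\sigma\to0$, and $\ell$ has constant sign on $\mathbb R^N_+$, which is false. So we may rescale to $\lambda_0=1$ and assume $\lambda\to\bar\lambda$ and $\sigma\to\bar\sigma\le0$.

Replace $g$ by $g+\bar\lambda h$, which changes nothing on $\{h=0\}$, and delete the coordinates outside the support. Then all coordinates of $\xi$ are positive, and
$$\nabla g(\xi)+\lambda\nabla h(\xi)=\sigma\mathbf 1,\qquad\lambda\to0,\qquad\nabla g(0)=\bar\sigma\mathbf 1. \tag{2.1}$$

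If $\ell(\xi)=0$ for some term, then $h(t\xi)=0$ and $g(t\xi)=t(1-t)\bar\sigma r+t^2g(\xi)<0$ for $0<t\le1$. This segment lies in $U'$ and gives order at most two. Changing the sign of $h$ if necessary, we therefore assume $\ell(\xi)=q(\xi)>0$.

For $q(\eta)>0$ put
$$\pi(\eta):=\frac{\ell(\eta)}{q(\eta)}\,\eta .$$
Then $h(\pi(\eta))=0$ and $\pi(\xi)=\xi$.

*Step 2. Separation of scales.* Let $e_1$ be the limit of $\xi/\|\xi\|$. Subtract from $\xi$ its orthogonal projection on $e_1$, and repeat with the remainder until it vanishes. We obtain fixed orthonormal vectors $e_1,\dots,e_d$ with
$$\xi=\sum_{i=1}^da_ie_i,\qquad a_i>0,\quad a_1\to0,\quad a_{i+1}/a_i\to0 .$$
Write $[b]:=\sum b_ie_i$. The *index* of a linear map $\varphi$ is the first $i$ with $\varphi(e_i)\ne0$. If this index is $i$, and $0<b_{j+1}\le\delta b_j$ for all $j$, then for small $\delta$
$$\varphi([b])=b_i\,(\varphi(e_i)+O(\delta)). \tag{2.2}$$
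The coordinate functions are positive at $\xi$, so (2.2) shows that all such $[b]$ lie in the orthant when $\delta$ is small.

Let $X$ be the index of $\ell$. Then $X\ge2$ and $\ell(e_X)>0$. Let $\xi_\theta$ be obtained from $\xi$ by multiplying all $a_i$, $i\ge X$, by $\theta\ge0$. Uniformly for bounded $\theta$, we have $\xi_\theta-\xi=O(\ell(\xi))$, and hence
$$\ell(\xi_\theta)=\theta\ell(\xi),\qquad q(\xi_\theta)=(1+o(1))\,\ell(\xi). \tag{2.3}$$
So, for a late term of the sequence, $\theta\mapsto\pi(\xi_\theta)$, $0\le\theta\le1$, is an analytic path from $0$ to $\xi$. It lies in the orthant and in $B'\cap\{h=0\}$, and its initial velocity is nonzero. It is an arc in $U'$ whenever $g$ is negative on it for $0<\theta\le1$.

If $\bar\sigma<0$, this is the case, and the order is one. If $\bar\sigma=0$, then $g$ is a quadratic form with $g(v)\le0$. If $g(v)<0$, the same path gives order two, because $\xi_\theta/r\to v$ uniformly. From now on, $g$ is a quadratic form and $g(v)=0$.

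*Step 3. A normal form.* Multiplying (2.1) by $\xi$ gives $\sigma r=2g(\xi)-\lambda q(\xi)=o(r^2)$. Dividing (2.1) by $r$, we find that $\nabla g(v)$ is a multiple of $\nabla\ell$.

The vectors $\nabla\ell$ and $\mathbf 1$ are independent, since $\ell\ne0$, $\ell(v)=0$ and $\langle\mathbf 1,v\rangle=1$. The classical second order necessary condition at $\xi$ therefore gives $g-\lambda q\ge0$ on $\{\nabla h(\xi),\mathbf 1\}^\perp$. In the limit, $g\ge0$ on $\ker\ell\cap\mathbf 1^\perp$. Adding a multiple of $v$ to a vector of $\ker\ell$ does not change $g$. Thus $g\ge0$ on $\ker\ell$, and so
$$g=\|z\|^2-\ell\mu$$
for a linear map $z$ and a linear function $\mu$.

Since $g(\xi)<0$, we have $\mu(\xi)>0$. Let $J$ and $Z$ be the indices of $\mu$ and $z$. If $z$ vanishes on every $e_i$, put $Z=d+1$ and $a_Z=b_Z=0$. From $g(\xi)<0$ we get
$$a_Z^2=O(a_Xa_J). \tag{2.4}$$
If $J\ge X$, then $Z\ge X$ and $g(\xi_\theta)=\theta^2g(\xi)$, so the path of Step 2 gives order four. From now on $J<X$, and hence $J<Z$.

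*Step 4. A connected family in $U'$.* Let $E$ be the set of pairs $(i,j)$ with $i\le j$ and $q(e_i,e_j)\ne0$. We may assume that all quotients of the products $a_ia_j$ converge in $[0,\infty]$. Since $q(\xi)=\ell(\xi)>0$, one of the terms of largest order of magnitude in the expansion of $q(\xi)$ is positive. So there is $(I,L)\in E$ with
$$q(e_I,e_L)>0,\qquad a_ia_j=O(a_Ia_L)\ \text{ for }(i,j)\in E,\qquad a_X=O(a_Ia_L). \tag{2.5}$$
It follows that $L<X$ and that $I$ is the index of $q(\cdot,e_L)$.

For a small fixed $\delta>0$, let $\mathcal B$ be the set of $b\in(0,\infty)^d$ such that
$$\begin{gathered}
b_{i+1}\le\delta b_i\ \ (i<d),\qquad b_Z^2\le\delta b_Xb_J,\qquad b_1b_X\le\delta b_Ib_L,\\
b_ib_j\le\delta b_Ib_L\quad\text{for }(i,j)\in E\setminus\{(I,L)\}.
\end{gathered}$$
Write $\asymp$ for equality up to factors between two positive constants. By (2.2), on $\mathcal B$ we have $\ell([b])\asymp b_X$, $q([b])\asymp b_Ib_L$ and $-g([b])\asymp b_Xb_J$, with constants independent of small $\delta$. Hence
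$$\|\pi([b])\|\asymp\frac{b_1b_X}{b_Ib_L}\le\delta,\qquad-g(\pi([b]))\asymp\Big(\frac{b_X}{b_Ib_L}\Big)^2b_Xb_J. \tag{2.6}$$
So $b\mapsto\pi([b])$ maps $\mathcal B$ into $D'$. The set $\mathcal B$ is connected, being convex in logarithmic coordinates. To show that its image lies in $U'$, it is enough to join $\xi$ to one point of this image within $D'$.

Fix a large $C_2$, then $C_1$ much larger than $C_2^2/\delta$, and then a late term of the sequence. First follow $\xi_\theta$ for $1\le\theta\le C_1$. Along this path $z=o(a_J)$ and $d\xi_\theta/d\theta=O(a_X)=o(a_J)$, so
$$\frac{d}{d\theta}g(\xi_\theta)=-(1+o(1))\,\ell(\xi)\mu(\xi)<0 .$$
Next multiply the coefficient $a_L$ by a factor running from $1$ to $C_2$. Along this second path, $\ell=C_1\ell(\xi)$ and $\mu\ge(1-o(1))\mu(\xi)$. By (2.4), $\|z\|^2\le CC_2^2\,\ell(\xi)\mu(\xi)$ for late terms, with $C$ independent of $C_1$ and $C_2$. Thus $g<0$. Moreover, $q$ increases along this path, because $q(\cdot,e_L)>0$ on it by (2.2).

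By (2.3), $q$ is positive and $\ell/q\le2C_1$ on both paths. Their images under $\pi$ therefore lie in $D'$.

It remains to check that the end point $[b]$ has $b\in\mathcal B$. The first three conditions follow from $a_{i+1}/a_i\to0$, from (2.4) and the choice of $C_1$, and from (2.5) and $a_1\to0$, respectively. Let $(i,j)\in E\setminus\{(I,L)\}$. If this pair contains $L$, or if $j\ge X$, then $a_ia_j=o(a_Ia_L)$. Otherwise $b_ib_j=a_ia_j=O(a_Ia_L)$, whereas $b_Ib_L\ge C_2a_Ia_L$. So the last condition holds too.

*Step 5. The arc.* Fix $b\in\mathcal B$. Suppose that integers $0=\beta_1\le\dots\le\beta_d$ satisfy
$$\beta_X=\beta_I+\beta_L+1,\qquad2\beta_Z\ge\beta_X+\beta_J,\qquad\beta_i+\beta_j\ge\beta_I+\beta_L\ \text{ on }E,$$
where the middle condition is omitted if $Z=d+1$. Then $b(t):=(b_it^{\beta_i})_i$ lies in $\mathcal B$ for $0<t\le1$. By (2.6), the rational map $\pi([b(t)])$ tends to $0$. It is thus an arc in $U'$, along which $g$ has order $2+\beta_X+\beta_J$. There are three cases.

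(a) Let $L<Z$. Take $\beta_i=0$ for $i<\min\{Z,X\}$ and $\beta_i=1$ otherwise. The order is three.

In the other cases $L\ge Z$. Then (2.4) and (2.5) give $a_Z^2=O(a_Ia_Za_J)$, that is,
$$a_L\le a_Z=O(a_Ia_J). \tag{2.7}$$
Hence $R:=\max\{I,J\}<Z\le L<X$.

(b) Suppose that every $(i,j)\in E$ has $j>R$. Take $\beta_i=0,1,2$ for $i\le R$, for $R<i<X$ and for $i\ge X$, respectively. The order is four.

(c) Suppose that some $(i,j)\in E$ has $j\le R$. By (2.5), every pair of $E$ with $i\le I$ has $j\ge L$. Hence $I<R=J$. Take $\beta_i=0,1,2,3$ for $i\le I$, for $I<i\le J$, for $J<i<X$ and for $i\ge X$, respectively. Every pair of $E$ has $i>I$ or $j\ge L$, so $\beta_i+\beta_j\ge2=\beta_I+\beta_L$. Also $2\beta_Z=4=\beta_X+\beta_J$. The order is six. □

Proposition 1.1 and Theorem 2.1 give the following characterization.

THEOREM 2.2. *In (QVP), suppose either that $p=3$ and $\bar x$ is locally efficient, or that $p=2$ and $\bar x\in S$. Then $\bar x$ is locally properly efficient if and only if $(G_6)$ holds at $\bar x$.*

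COROLLARY 2.1. *Let $S$ be a bounded polyhedron, let $p=3$, and let $\bar x$ be an efficient solution of (QVP). Then $\bar x$ is properly efficient if and only if $(G_6)$ holds at every $x'\in S$ with $f(x')=f(\bar x)$.*

*Proof.* Necessity is clear. If $\bar x$ is not properly efficient, choose $x_j\in S$ with $f(x_j)-f(\bar x)\notin\Gamma_j$, $j=1,2,\dots$. A cluster point $x'$ satisfies $f(x')\le f(\bar x)$, and hence $f(x')=f(\bar x)$. It is efficient but not locally properly efficient. By Theorem 2.2, $(G_6)$ fails at $x'$. □

REMARK 2.1. Under the assumptions of Theorem 2.2, $(G_4)$ implies $(G_5)$. Indeed, let $(G_4)$ hold with the constant $M$, and suppose that an arc of order five has its leading coefficient outside $\Gamma_{2M}$. After renumbering, this arc lies in the set $U$ of Proposition 1.1, and the defining functions have order five along it. The slices in Step 1 can then be chosen so that $g(\xi)\le-cr^5$ with $c>0$.

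In case (c), however, (2.5) and (2.7) give $a_J^2=O(a_I^2a_J)$. So $a_J=O(r^2)$, $a_X=O(r^4)$ and $g(\xi)=O(r^6)$. Thus (c) does not occur, and $U$ contains an arc of order at most four. This contradicts the claim in the proof of Proposition 1.1.

The following example shows that six cannot be lowered.

EXAMPLE 2.1. Let $S=[0,\frac12]^4$, $\bar x=0$, $h(x)=x_4-x_1x_3+x_2^2$ and
$$f(x)=\big(h(x)-x_2x_4,\ \ -h(x)-x_2x_4,\ \ x_3^2\big).$$
Since $x_2x_4=x_2h+x_1x_2x_3-x_2^3$, on $S$ we have
$$\max\{f_1,f_2\}\ge\tfrac12|h|+x_2^3-x_1x_2x_3 .$$
If $f(x)\le0$, then $x_3=0$, so $h=x_2=0$ and $f(x)=0$. Thus $\bar x$ is efficient.

Put $\Phi=|h|+x_2^3+x_3^2$. Young's inequality $x_1x_2x_3\le\frac16x_1^6+\frac13x_2^3+\frac12x_3^2$ gives
$$\max\{f_1,f_2\}+f_3\ge\tfrac12\Phi-\tfrac16x_1^6,\qquad\|f\|\le C(\Phi+x_1^6).$$
By Remark 1.2, $(G_5)$ holds both for $f$ and for the two objectives $(f_1+f_3,f_2+f_3)$. On the other hand, for $\varepsilon>0$,
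$$f(t,\ \varepsilon t^2,\ 2\varepsilon^2t^3,\ \varepsilon^2t^4)=\varepsilon^3t^6\,(-1,-1,4\varepsilon).$$
Letting $\varepsilon\to0$ shows that $\bar x$ is locally properly efficient in neither problem. Adding unused variables, we conclude that
$$\kappa_e(n,3)=\kappa(n,2)=6\qquad\text{for all }n\ge4.\qquad\square$$

## 3. Versions of Theorems 2.1 and 2.2 for any number of objectives

We use the bihomogeneous Bézout theorem [17]. It concerns $d+e$ polynomial equations on $\mathbb C^d\times\mathbb C^e$ of bidegrees at most $(\alpha_i,\beta_i)$. The number of their isolated solutions is at most the coefficient of $X^dY^e$ in $\prod_i(\alpha_iX+\beta_iY)$. The count below is of the same kind as that of Nie and Ranestad [13] for quadratically constrained quadratic programs.

THEOREM 3.1. *For all $n,m\ge1$,*
$$\nu(n,m)\le\max_{1\le j\le m}2^j\binom{n-1}{j-1}\le2^mn^{m-1}.$$

*Proof.* The cone $P$ is a finite union of simplicial cones, and $U$ accumulates at $0$ within one of them. So we may assume $P=\mathbb R^N_+$ with $N\le n$.

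Take parameters $a\in\mathbb R^N$, $c\in(0,\infty)^m$ and $\delta>0$. For nonempty sets $T\subset\{1,\dots,N\}$ and $I\subset\{1,\dots,m\}$, consider the following square system in $(x,\lambda,\sigma)\in\mathbb R^T\times\mathbb R^I\times\mathbb R$:
$$\begin{aligned}
F_i(x)+c_i\delta&=0&&(i\in I),\\
\textstyle\sum_{i\in I}\lambda_i\partial_jF_i(x)&=a_j+\sigma&&(j\in T),\\
\textstyle\delta\sum_{i\in I}c_i\lambda_i&=1.
\end{aligned}\tag{3.1}$$
At a solution, the derivative with respect to the unknowns and parameters together is onto. This is seen by varying $a$, then scaling $\lambda$, and then varying $c$. By the theorems of Sard and Fubini, we can fix $(a,c)$ so that, for almost all $\delta$, all real solutions of all the systems (3.1) are nonsingular.

For small $r>0$ such that $U$ meets $\{\langle\mathbf 1,x\rangle=r\}$, maximize $\log\delta+\langle a,x\rangle$ subject to
$$x\in U,\qquad\langle\mathbf 1,x\rangle=r,\qquad\delta>0,\qquad F_i(x)+c_i\delta\le0\quad(i=1,\dots,m). \tag{3.2}$$
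The upper level sets are compact, so a maximizer exists. Let $T$ be the support of $x$ and $I$ the set of active inequalities. In the Fritz John conditions on $\mathbb R^T$, the multiplier of the objective is nonzero. Otherwise $\sum c_i\lambda_i=0$ with $\lambda\ge0$, and all multipliers would vanish. Thus (3.1) holds.

For some fixed $(T,I)$, the semialgebraic conditions (3.1) and (3.2) are therefore solvable for arbitrarily small $r$, and hence for all small $r$. Select a solution semialgebraically in $r$. Then $x\to0$ and $\delta\to0^+$, so we can use $\delta$ as the parameter.

Write $(x,\lambda,\sigma)$ as convergent Laurent series in $t$, where $\delta=t^k$ and $k$ is minimal. Then $x(t)$ is an arc in $U$ with $F_i(x(t))\le-c_it^k$ for every $i$. It remains to bound $k$.

The Jacobian determinant of (3.1) along this solution is a nonzero series. Multiplying $t$ by the $k$-th roots of unity gives $k$ distinct series solutions, because $k$ is minimal. So (3.1) has at least $k$ nonsingular complex solutions for small $\delta>0$.

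Eliminate $\sigma$ and one $\lambda_i$. There remain $|I|$ equations of bidegree at most $(2,0)$ and $|T|-1$ equations of bidegree at most $(1,1)$ on $\mathbb C^{|T|}\times\mathbb C^{|I|-1}$. Therefore $k\le2^{|I|}\binom{|T|-1}{|I|-1}$. □

For $m=1$, Proposition 1.1 and the proof of Corollary 2.1 give a converse to the uniform version of [2, Theorem 2.1].

COROLLARY 3.1. *Let $p=2$ in (QVP). A locally efficient solution is locally properly efficient if and only if it satisfies $(G_2)$. If $S$ is bounded, an efficient solution $\bar x$ is properly efficient if and only if $(G_2)$ holds at every $x'\in S$ with $f(x')=f(\bar x)$.*

EXAMPLE 3.1. Let $S=\mathbb R^2$ and $f(x)=(x_1x_2,\ x_1^2)$. The origin is efficient. It satisfies $(G_1)$ and the conclusion of [2, Theorem 2.1], since $\nabla f(0)=0$ and $\nabla^2f(0)(v,v)=2f(v)$. It is not locally properly efficient, because $f(\varepsilon t,-t)=\varepsilon t^2(-1,\varepsilon)$. So the common constant $M$ is needed in Corollary 3.1, and $\kappa_e(n,2)=2$ for $n\ge2$. □

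We now show that the exponent in Theorem 3.1 is exact for $m\ge3$. We use a chain of relations of the type $V_{j+1}=V_j^N$, which is familiar from examples for the Łojasiewicz inequality (see [14]). The task is to realize $m-1$ such steps with $m$ quadratic functions of $O(N)$ variables.

PROPOSITION 3.1. *Let $m\ge3$, $N\ge2$ and $n\ge4(m-1)^2N$. There exist $\bar x\in\mathbb R^n$, a quadratic map $F=(F_1,\dots,F_m)$ and a linear function $\eta$ with $F(\bar x)=0$ and $\eta(\bar x)=0$, such that $\mu:=\max_iF_i$ has the following properties for some $C>0$.*

(a) *Near $\bar x$, we have $\|F\|\le C\mu$, and $\mu(x)=0$ implies $\eta(x)=0$.*

(b) *Near $\bar x$, we have $\eta(x)^2\le C\big(\mu(x)+\|x-\bar x\|^{N^{m-1}}\big)$.*

(c) *There are points $x\to\bar x$ with $\eta(x)\ne0$ and $\mu(x)/\eta(x)^2\to0$.*

*Proof.* Choose real numbers $a_1,\dots,a_N$ such that $\zeta_l:=(a_l-\mathrm i)/(a_l+\mathrm i)$ are the $N$-th roots of $-1$. For real $t$ and $\zeta=t/(t+2\mathrm i)$, the series of the Poisson kernel gives
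$$H(t):=\sum_{l=1}^N\frac{1+a_l^2}{1+(t-a_l)^2}=\sum_{l=1}^N\frac{1-|\zeta|^2}{|\zeta_l-\zeta|^2}=N+O(t^N). \tag{3.3}$$
The function $H$ is not constant, since it tends to $0$ at infinity.

*Step 1. A Lagrangian.* Put $s=m-2$. For $\lambda=(u,\tau)\in\mathbb R\times\mathbb R^s$ near $0$, let $\omega:=1+u-\|\tau\|^2$. For $\alpha=(j,l)$ with $0\le j\le s$ and $1\le l\le N$, define
$$P_\alpha:=\begin{cases}(\tau_1-a_l)^2,&j=0,\\ l,&j=1,\\ (\tau_j+1)^2+l-1,&j\ge2,\end{cases}\qquad
c_\alpha:=\begin{cases}1+a_l^2,&j=0,\\1,&j\ge1.\end{cases}$$
Let $D_\alpha:=\omega+P_\alpha>0$. Then $D_\alpha=A_\alpha(\lambda)-\|\Pi_\alpha\tau\|^2$, where $A_\alpha$ is affine and $\Pi_\alpha$ is a coordinate projection of $\mathbb R^s$. Also $P_\alpha=\ell_{\alpha1}^2+\ell_{\alpha2}^2$, with $\ell_{\alpha1},\ell_{\alpha2}$ affine in $\tau$. Put
$$c_*:=\sum_\alpha\frac{c_\alpha}{D_\alpha(0)},\qquad\phi(\lambda):=c_*-\sum_\alpha\frac{c_\alpha}{D_\alpha(\lambda)} .$$

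The variable $x$ consists of $\rho\in\mathbb R$, $b\in\mathbb R^s$, and $y_{\alpha e}\in\mathbb R$, $z_{\alpha e}\in\mathbb R^s$ for $e=0,1,2$. These are $(s+1)(1+3(s+1)N)\le n$ real variables, and the remaining ones are unused. With $\ell_{\alpha0}:=\rho$, define
$$R(x,\lambda):=\sum_{\alpha,e}c_\alpha\Big[D_\alpha\Big(y_{\alpha e}-\frac{\ell_{\alpha e}}{D_\alpha}\Big)^2+\|z_{\alpha e}-y_{\alpha e}\Pi_\alpha\tau\|^2\Big],$$
$$\mathcal L(x,\lambda):=R(x,\lambda)+(\rho^2-\omega)\,\phi(\lambda)-c_*\|b-\tau\|^2 .$$

We claim that $\mathcal L$ is quadratic in $x$ and affine in $\lambda$. With indices omitted, each bracket in $R$ equals
$$Ay^2-2y\ell+\|z\|^2-2y\langle z,\Pi\tau\rangle+\ell^2/D .$$
The first four terms have the required form. The last terms contribute
$$\sum_\alpha c_\alpha\frac{\rho^2+P_\alpha}{D_\alpha}=\sum_\alpha c_\alpha+(\rho^2-\omega)(c_*-\phi).$$
So $\phi$ cancels in $\mathcal L$. The claim follows because $\omega+\|b-\tau\|^2$ is affine in $\lambda$. Thus
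$$\mathcal L(x,\lambda)=g_0(x)+\langle\lambda,h(x)\rangle$$
with quadratic functions $g_0$ and $h=(h_0,\dots,h_s)$.

Let $x(\lambda)$ be the point with $\rho=\sqrt\omega$, $b=\tau$ and $R=0$, and put $\bar x=x(0)$. If $\phi(\lambda)=0$, the affine function $\mathcal L(x(\lambda),\cdot)$ vanishes together with its gradient at $\lambda$. Hence
$$g_0(x(\lambda))=0\quad\text{and}\quad h(x(\lambda))=0\qquad\text{whenever }\phi(\lambda)=0. \tag{3.4}$$

*Step 2. The chain.* Put $V_1:=\omega-1$ and $V_j:=V_1+2\tau_j+\tau_j^2$ for $2\le j\le s$. Then $(\tau_1,V_1,\dots,V_s)$ are analytic coordinates near $\lambda=0$, and $D_{(j,l)}=V_j+1+l$ for $j\ge1$. In these coordinates $\partial\phi/\partial V_1>0$, and $\phi=N-H(\tau_1)$ when all $V_j$ vanish.

For $1\le k\le N$ and $1\le j<s$, let
$$\psi_k(V):=\frac{V^k}{\prod_{l=1}^N(V+1+l)},\qquad\chi_j:=\psi_1(V_{j+1})-\psi_N(V_j).$$
Since $N\ge2$, the functions $(\tau_1,\phi,\chi_1,\dots,\chi_{s-1})$ are also analytic coordinates near $0$.

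Let $\mathcal C$ be the curve on which $\phi$ and all $\chi_j$ vanish, parametrized by $\tau_1$. On $\mathcal C$, the function $V_{j+1}$ equals $V_j^N$ times a nonvanishing factor. By (3.3), $V_1$ has finite order at least $N$ on $\mathcal C$. So $\psi_{N-1}(V_s)$ has finite order $K\ge N^s(N-1)$ on $\mathcal C$, and $2K\ge N^{m-1}$. It follows that
$$\psi_{N-1}(V_s)=O\Big(|\tau_1|^K+\sum_{j<s}|\chi_j|\Big)\qquad\text{on }\{\phi=0\}. \tag{3.5}$$

By partial fractions, $\psi_k$ is a linear combination of $1$ and the functions $1/(V+1+l)$. For $1\le j\le s$, replace these by $\rho$ and $y_{(j,l),0}$, respectively. This gives a linear function $\Lambda_{j,k}(x)$ such that, near $(\bar x,0)$,
$$\Lambda_{j,k}(x)=\rho\,\psi_k(V_j)+O\big(R(x,\lambda)^{1/2}\big). \tag{3.6}$$
Define
$$\eta:=\Lambda_{s,N-1},\qquad Q:=\Lambda_{s,N}^2+\sum_{j<s}(\Lambda_{j+1,1}-\Lambda_{j,N})^2,\qquad g:=g_0+Q,$$
$$F:=(g+h_0,\ \dots,\ g+h_s,\ \ g-h_0-\dots-h_s).$$

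*Step 3. Verification.* For $\lambda\in\mathcal C$, (3.4) and (3.6) give $\mu=V_s^2\eta^2$ at $x(\lambda)$. Moreover, $\eta(x(\lambda))\ne0$ for small $\tau_1\ne0$. This proves (c).

Since $\partial\phi/\partial u>0$, for $x$ near $\bar x$ there is $\lambda(x)=(u,b)$ with $\phi(\lambda(x))=0$, and $\lambda(x)\to0$ as $x\to\bar x$. Then
$$W(x):=g(x)+\langle\lambda(x),h(x)\rangle=R(x,\lambda(x))+Q(x)\ge0 .$$
We have $\mu-g=\max\{h_0,\dots,h_s,-\sum_jh_j\}\ge2c\|h\|$ for some $c>0$. Hence $\mu\ge W+c\|h\|$ near $\bar x$, and so $\|F\|=O(W+\|h\|)=O(\mu)$. If $\mu(x)=0$, then $R=0$ and $\Lambda_{s,N}=0$. By (3.6), $V_s=0$ and $\eta(x)=0$. This proves (a).

Finally, (3.6) gives $\chi_j(\lambda(x))=O(W^{1/2})$. By (3.5) and (3.6), $\eta=O(W^{1/2}+\|b\|^K)$. Since $W\le\mu$ and $\|b\|\le\|x-\bar x\|$, this proves (b). □

THEOREM 3.2. *Let $m\ge3$ and $n\ge8(m-1)^2$. Then both $\kappa_e(n,m+1)$ and $\kappa(n,m)$ lie between*
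$$\Big\lfloor\frac{n}{4(m-1)^2}\Big\rfloor^{m-1}\qquad\text{and}\qquad2^mn^{m-1}.$$
*The lower bound holds already for problems with $S=\mathbb R^n$.*

*Proof.* The upper bound follows from Proposition 1.1 and Theorem 3.1. For the lower bound, apply Proposition 3.1 with $N=\lfloor n/(4(m-1)^2)\rfloor$, and put $k=N^{m-1}-1$.

Consider the $m+1$ objectives $f=(F_1,\dots,F_m,-\eta^2)$. By (a), $\bar x$ is locally efficient. By (c), it is not locally properly efficient. By (a), (b) and Remark 1.2, it satisfies $(G_k)$. Hence $\kappa_e(n,m+1)>k$.

Next consider the $m$ objectives $f_i=F_i-\eta^2/(2C)$. By (c), $\bar x$ is not locally efficient. By (a) and (b), near $\bar x$,
$$\max_if_i\ge\tfrac12\mu-\tfrac12\|x-\bar x\|^{k+1},\qquad\|f\|=O\big(\mu+\|x-\bar x\|^{k+1}\big).$$
By Remark 1.2, $(G_k)$ holds. Hence $\kappa(n,m)>k$. □
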